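# How Well Can Language Models Trained on Short Documents Generate Chain-of-Thoughts?

Claude

*Autonomous unpublished manuscript*

## Abstract

Bayesian accounts of chain-of-thought prompting assume that the language model is accurate on prompts as long as those used at test time. We ask what remains possible when it is only known to be accurate on documents containing $K$ chains, while $N\gg K$ examples are available. We work in the latent-context model of Tutunov et al. (2023), with a uniform prior and examples whose ambiguity is at most a fixed $\epsilon\in(0,1)$. For every fixed $K$, we prove that the optimal worst-case error, given a model that is exact on $K$-chain documents, is
$$N^{-\frac{K-1}{2K}+o(1)}.$$
The upper bound does not depend on the number of contexts. It is attained by a decoder that makes polynomially many black-box calls to the model and also tolerates imperfect pretraining. Thus, in the worst case, one chain per document is insufficient, two suffice, and no fixed document length gives geometric convergence.

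## 1. Introduction

Large language models (LLMs) often solve a reasoning task more reliably after seeing worked solutions to similar tasks (Wei et al., 2022), and the gains can continue over hundreds of examples (Agarwal et al., 2024). Ordinary text, however, seldom lists hundreds of solutions of one kind in a row. A theory of chain-of-thought (CoT) prompting should therefore say how much of this ability short documents can support.

**Bayesian Theories of Prompting:** Xie et al. (2022) explained in-context learning as inference of a latent concept. Wies et al. (2023) gave finite-sample bounds, and Jiang (2023) expressed the error through the ambiguity of language. Tutunov et al. (2023) extended this approach to chains of thought. Under a uniform prior, they showed that $N$ examples of ambiguity at most $\epsilon<1/2$ give error $O(\rho^N)$, with $\rho=\epsilon/(1-\epsilon)$. Their bound does not involve the number of contexts.

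Their corpus consists of independent single chains, whereas their proof needs the LLM to match the joint law of $N+1$ chains that share a context. Hu et al. (2024) and Jiao et al. (2026) add a pretraining error to such analyses, but they also rely on accuracy at the length of the test prompt.

**Learning from Short Documents:** In practice, many examples can be used by combining the outputs of short prompts (Min et al., 2022; Huang et al., 2024). In theory, one could try to recover the latent mixture. For $m$ general components this requires $2m-1$ observations per document (Rabani et al., 2014; Vandermeulen and Scott, 2019). Linear independence reduces the number to three, but low ambiguity of one context does not imply linear independence.

Pairs of observations are known to be useful even without such recovery. They reveal the span of the tasks in mixed linear regression (Kong et al., 2020), and they define the kernel behind contrastive learning (Tosh et al., 2021; Johnson et al., 2023). Our decoder uses a conditional version of that kernel.

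**Contributions of This Study:** Suppose the prior is uniform and the examples have ambiguity at most $\epsilon<1$. Take any model with excess log-loss $\Delta$ on documents of $K\ge2$ chains. We construct a decoder that never shows the model more than $K$ chains at once and achieves, informally,
$$\operatorname{TV}\big(\texttt{Decoder}(\texttt{CoT}\mid\texttt{Inp},N\texttt{ examples}),\ q(\texttt{CoT}\mid\texttt{Inp},\texttt{True-Context})\big)\ \lesssim\ N^{-\frac{K-1}{2K}}+\Delta^{1/4}.$$
The constant depends only on $K$ and $\epsilon$. When $\Delta=0$, the bound holds for each context that meets the ambiguity condition. When $\Delta>0$, it holds for the prior-weighted error of those contexts.

We then prove that neither exponent can be improved, for any $K$ and any $\epsilon\in(0,1)$, even with unlimited computation. Finally, we extend the upper bound to priors of bounded skewness and show that it fails for arbitrary priors.

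## 2. Chain-of-Thoughts Formulation

### 2.1 Chains of Thoughts in Documents

We use the model of Tutunov et al. (2023). A context $c$ is drawn from a positive prior $\pi$ on a finite set. It drives a sequence of latent intentions, each of which emits a message. Summing out the intentions leaves a law $P_c$ on a countable set of chains $z=(x_0,x_1,\dots,x_m)$, where $x_0$ is the task. Every family $(P_c)$ arises in this way, since one may take the intentions equal to the messages.

A *document* consists of $K$ chains drawn independently from one context. We write
$$q(z_1,\dots,z_j)=\sum_c\pi_c\prod_{i=1}^jP_c(z_i).$$

**An example:** Take $d$ equally likely tasks, each with two solutions labelled $+$ and $-$, and fix $v\in\{\pm\}^d$. There are two equally likely contexts. The first always solves task $i$ by $v_i$, and the second always uses the other solution.

This language has no ambiguity. Yet its single-chain law is uniform whatever $v$ is. If $v$ is random, a corpus with $K=1$ and $N$ examples from the first context say nothing about unseen tasks, so the error is at least $\frac12(1-N/d)$. With $K=2$, one example is enough.

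### 2.2 Chains of Thoughts in LLMs

**LLMs as approximators of short documents:** A model is an arbitrary law $p$ on $K$-chain documents. It need not be a mixture or be invariant to the order of the chains. For $j\le K$, $p(z_1,\dots,z_j)$ denotes the probability that a document starts with these chains. We may evaluate these probabilities and sample continuations, as with any autoregressive LLM. The *excess loss* is $\Delta=\mathrm{KL}(q\,\|\,p)$, computed on $K$-chain documents.

**Decoders:** A decoder is a randomised procedure that receives $p$, examples $Z_1,\dots,Z_N$ and a task $x_0$, and returns a solution. Let $Q(\cdot\mid x_0,Z_{1:N})$ be the law of its output. When the examples and the task are drawn independently from a context $c^*$, its error is
$$\operatorname{err}(c^*)=\mathbb E\,\operatorname{TV}\big(Q(\cdot\mid x_0,Z_{1:N}),\,P_{c^*}(\cdot\mid x_0)\big).$$
In particular, this bounds the probability of returning a chain that $c^*$ would never produce.

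**Ambiguity:** The ambiguity of a chain $z$ is $1-q(c^*\mid z)$. Tutunov et al. also count uncertainty about the intentions, which can only increase this quantity. Our upper bounds therefore apply under their definition. In our lower bounds the intentions equal the messages, and the two definitions agree.

## 3. Two Chains per Document Suffice

**Assumption 3.1.** The prior $\pi$ is uniform.

**Condition 3.2.** For some $\epsilon\in(0,1)$ and $\tau\ge0$, a chain drawn from $c^*$ has ambiguity at most $\epsilon$ with probability at least $1-\tau$.

The condition concerns only $c^*$. Other contexts may be arbitrarily ambiguous, and $\epsilon$ may exceed $1/2$.

---

**Problem Setup**

- The decoder has black-box access to a model $p$ of $K$-chain documents.
- It receives $N$ independent examples and a new task from $c^*$.
- It knows $\epsilon$, but it does not know the contexts, their laws or their number.

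---

**The Decoder:** Put $\gamma=1-\epsilon$ and $\kappa=1$. Other values of $\kappa$ will be used for non-uniform priors. Given a parameter $\lambda\in(0,1]$, set $W=1024\kappa/\gamma^4$ and $n=\lceil\lambda^{-5}\rceil$.

1. *Proposal.* Let $R(z)=p(z\mid Z_1)$ be the one-shot prediction. Define
$$\hat m=\frac{p(Z_1,Z_2)}{p(Z_1)p(Z_2)},\qquad \hat\nu(z)=\hat m\,p(z),\qquad B=\Big\{z:R(z)>0,\ R(z)\ge\frac{\gamma^2\hat\nu(z)}{64\kappa}\Big\}.$$
2. *Kernel.* Let $\Xi=(Z_3,\dots,Z_K)$, which is empty if $K=2$. Put $s=W^{-K-2}\,\hat m/\prod_{i=3}^K\hat\nu(Z_i)$ and
$$\hat k(z,z')=\mathbf 1_B(z)\mathbf 1_B(z')\min\Big\{1,\ \frac{s\,p(\Xi,z,z')}{R(z)R(z')}\Big\}.$$
3. *Score.* Draw $Y_1,\dots,Y_n,Y'_1,\dots,Y'_n$ independently from $R$, and let $\phi(z)=n^{-1/2}(\hat k(z,Y_j))_{j\le n}$. Compute
$$\hat\Sigma=\frac1n\sum_j\phi(Y_j')\phi(Y_j')^\top,\qquad \hat b=\frac1{N-K}\sum_{i>K}\phi(Z_i),\qquad \hat w(z)=\phi(z)^\top(\hat\Sigma+\lambda^2I)^{-1}\hat b.$$
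4. *Generation.* Sample up to $n$ chains $z$ from $R(\cdot\mid x_0)$. Accept each with probability $\hat w(z)/W$, clipped to $[0,1]$, and return the first accepted chain.

If a required quantity is undefined or no chain is accepted, the output is arbitrary. The decoder uses $O(n(n+N))$ model calls, each involving at most $K$ chains.

**Main Theorem:**

**Theorem 3.3.** *Let $K\ge2$, $N\ge2K$ and $N^{-(K-1)/K}\le\lambda\le1$. Consider a language satisfying Assumption 3.1 and a model with excess loss at most $\Delta$. There are numbers $\Delta_c\ge0$, depending only on the language and the model, with $\sum_c\pi_c\Delta_c\le\Delta$, such that every context $c^*$ satisfying Condition 3.2 has*
$$\operatorname{err}(c^*)\le C\Big(\sqrt\lambda+\sqrt{\Delta_{c^*}/\lambda}+\tau\Big),\qquad C=\Big(\frac2{1-\epsilon}\Big)^{O(K)}.$$
*In particular, let $\Delta\le1$ and take $\lambda=\max\{N^{-(K-1)/K},\sqrt\Delta\}$.*

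1. *If $\Delta=0$, every such context has $\operatorname{err}(c^*)\le C\big(N^{-\frac{K-1}{2K}}+\tau\big)$.*
2. *In general, $\sum_c\pi_c\operatorname{err}(c)\le2C\big(N^{-\frac{K-1}{2K}}+\Delta^{1/4}+\tau\big)$, where the sum runs over the contexts satisfying Condition 3.2.*

For $K=2$, the theorem turns an accurate one-shot model into an accurate many-shot generator. The number of contexts, the vocabulary and the length of the chains do not enter the bound. Simply averaging exact one-shot predictions would not achieve this: the average converges to $\mathbb E_{Z\sim P_{c^*}}\,q(\cdot\mid Z)$, which still gives weight to wrong contexts.

*Proof sketch.* The full proof is in Appendix A. Step 3 is least-squares estimation of the density ratio $P_{c^*}/R$ (Kanamori et al., 2009). We analyse it through an effective dimension, as in Caponnetto and De Vito (2007).

The new point is that ambiguity controls this dimension. For an exact model, the kernel is a sum of rank-one terms, one per context. Let $\beta_c=\mathbb E_{Z\sim P_{c^*}}\,q(c\mid Z)$. These numbers sum to one, so at most $J$ of them exceed $1/J$. The prefix $\Xi$ damps each remaining term by an expected factor of at most $J^{-(K-2)}$. Hence the effective dimension at scale $\lambda$ is $O(\lambda^{-1/(K-1)})$. Balancing the squared bias $\lambda$ against the variance $\lambda^{-1/(K-1)}/N$ gives the rate. ∎

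## 4. Can Any Decoder Do Better?

Let $\mathcal R_K(N,\epsilon)$ be the infimum, over decoders, of the worst-case value of $\operatorname{err}(c^*)$. The worst case is over languages with a uniform prior and contexts $c^*$ satisfying Condition 3.2 with $\tau=0$. The decoder is given the exact law of $K$-chain documents and unlimited computation. This includes training any architecture on unlimited $K$-chain data and then prompting it with all $N$ examples.

**Theorem 4.1.** *For every $K\ge2$, $\epsilon\in(0,1)$ and $\eta>0$, there is $c_0>0$ such that, for all $N\ge1$,*
$$\mathcal R_K(N,\epsilon)\ge c_0\,N^{-\frac{K-1}{2K}-\eta}.$$

The example in Section 2.1 gives $\mathcal R_1(N,\epsilon)\ge1/2$. Combining these bounds with Theorem 3.3, for every $K\ge1$ and $\epsilon\in(0,1)$,
$$\boxed{\ \lim_{N\to\infty}\frac{\log\mathcal R_K(N,\epsilon)}{\log N}=-\frac{K-1}{2K}.\ }$$

This is the classical nonparametric rate $N^{-\alpha/(2\alpha+1)}$ for smoothness $\alpha=(K-1)/2$. Each extra chain in a training document is worth half a derivative. The exponent is the same on both sides of $\epsilon=1/2$. There is no conflict with the geometric bound of Tutunov et al., which uses the law of $N+1$ chains.

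*Proof sketch.* The full proof is in Appendix B. There are $d$ tasks with two solutions each, and $c^*$ prefers one solution of each task by a margin $a$. We add contexts that together explain only a small share of any example. They are chosen so that the $K$-chain law is unchanged when the two solutions of any task are swapped. The preferences must then be learned from the examples, which is impossible when $d\gtrsim Na^2$.

The difficulty is to hide a margin close to $d^{-(K-1)/2}$. We arrange the tasks in a tree and restore the symmetry one level at a time. Each correction creates new terms, and we choose the scales of the corrections so that these terms remain small enough to be handled at the next level. ∎

The dependence on the excess loss is also optimal.

**Proposition 4.2.** *For every $K\ge2$ and $\epsilon\in(0,1)$, there is $c_0>0$ with the following property. For every $N$, every $\Delta\in(0,1]$ and every decoder, there are a language with $K+1$ equally likely contexts, a context $c^*$ satisfying Condition 3.2 with $\tau=0$, and a model with excess loss at most $\Delta$, such that $\operatorname{err}(c^*)\ge c_0\Delta^{1/4}$.*

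Since $\pi_{c^*}=1/(K+1)$, this also bounds the prior-weighted error in Theorem 3.3 from below.

**Non-Uniform Context Priors:** Following Tutunov et al., define the skewness of $c^*$ as $\max_c\pi_{c^*}/\pi_c$. Their bound contains its $N$-th power. Ours contains a fixed power, and some dependence on it is unavoidable.

**Proposition 4.3.**

1. *Without Assumption 3.1, Theorem 3.3 holds for the contexts of skewness at most $\kappa$, using the decoder with that $\kappa$ and $C=(2\kappa/(1-\epsilon))^{O(K)}$.*
2. *If arbitrary priors are allowed in the definition of $\mathcal R_K(N,\epsilon)$, then $\mathcal R_K(N,\epsilon)\ge c_0(K,\epsilon)>0$ for all $N$.*

Appendix A proves part 1. Appendix C proves part 2 and Proposition 4.2.

## 5. Conclusion

Under a uniform prior and bounded ambiguity of the examples, we determined the optimal worst-case exponent for many-shot CoT generation at every fixed document length. Two-chain documents already contain enough information to drive the error to zero, and a black-box decoder can extract it. Longer documents raise the exponent from $1/4$ towards $1/2$.

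**Future Work:** Our bounds differ by a factor $N^{o(1)}$, which we have not removed. The positive result concerns a decoder built around the LLM, and we have not optimised its polynomial cost. It remains open whether a trained transformer attains the same rate when it simply reads a long prompt.

## A. Proof of Theorem 3.3

We treat a context of skewness at most $\kappa$, which also proves Proposition 4.3(1). A subscript $*$ refers to $c^*$, and $\lesssim$ hides a factor $W^{O(K)}$.

Write $f_c(z)=q(c\mid z)$, set to zero when $q(z)=0$. Put $\nu(z)=q(z)/\pi_*$ and $\kappa_c=\pi_*/\pi_c\le\kappa$. Then $P_c=\kappa_cf_c\nu$. Call $z$ *clear* if $f_*(z)\ge\gamma$. Since $q(z\mid y)=\sum_cf_c(y)P_c(z)$,
$$q(z\mid y)\le\kappa\nu(z),\qquad\text{and}\qquad q(z\mid y)\ge\gamma^2\nu(z)\ \text{ if $y$ and $z$ are clear}.\tag{1}$$

**Step 1: Model errors.** On tuples of at most $K$ chains, put $h=(\sqrt p-\sqrt q)^2$. For each tuple length, $\sum h\le\Delta$, by data processing and the Hellinger–KL inequality.

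Call a tuple *calibrated* if $q/2\le p\le2q$ on it. On any other tuple, $\max(p,q)\le12h$. Let $G$ be the set of $z$ for which both $(z)$ and $(Z_1,z)$ are calibrated.

For each context $c$, draw the examples from $P_c$ and let $e_c$ be the sum of the following four quantities.

1. The probability that one of $(Z_1),\dots,(Z_K),(Z_1,Z_2)$ is not calibrated.
2. $\mathbb E\,P_c(G^{\mathsf c})$.
3. $\mathbb E\big[\mathbf 1\{Z_1\text{ calibrated}\}\,R(G^{\mathsf c})\big]$.
4. $\sum h(\xi,z,z')\,\mathbb E[q(z\mid Z_1)/q(z)]$, summed over $K$-tuples $(\xi,z,z')$ with $q(z)>0$.

Their averages over $c\sim\pi$ are at most $12(K+1)\Delta$, $24\Delta$, $72\Delta$ and $\Delta$, respectively. The first two follow from union bounds. For the third, $q(y)\le2p(y)$ when $y$ is calibrated, so the average is at most
$$2\sum_{(y,z)\text{ not calibrated}}p(y,z)+4\sum_{z\text{ not calibrated}}q(z)\le72\Delta.$$
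For the fourth, use $\sum_yq(y)q(z\mid y)=q(z)$. Thus $\Delta_c=e_c/(12K+109)$ satisfies $\sum_c\pi_c\Delta_c\le\Delta$.

Let $\mathcal E$ be the event that $Z_1,\dots,Z_K$ are clear and all tuples in item 1 are calibrated. Then $\Pr(\mathcal E^{\mathsf c})\le K\tau+e_*$.

**Step 2: The ideal kernel.** Work on $\mathcal E$. By (1), $\pi_*\hat m\in[\gamma^2/8,\,8\kappa]$. Hence every calibrated $z$ satisfies
$$\gamma^2\nu(z)/16\le\hat\nu(z)\le16\kappa\,\nu(z).\tag{2}$$
On $G$, $R(z)$ is within a factor of four of $q(z\mid Z_1)$. Put $H=B\cap G$. By (1) and (2), $H$ contains every clear element of $G$. Together with the definition of $B$, this gives
$$P_*(H^{\mathsf c})\le\tau+P_*(G^{\mathsf c}),\qquad\nu\le WR\le4W\,q(\cdot\mid Z_1)\ \text{ on }H.\tag{3}$$

Define $g_c=\mathbf 1_Hf_c\nu/R$ and $w=g_*=\mathbf 1_HP_*/R$. These functions depend only on $Z_1,Z_2$, and $\sum_cg_c\le W$. Set
$$k(z,z')=\mathbf 1_H(z)\mathbf 1_H(z')\frac{s\,q(\Xi,z,z')}{R(z)R(z')}=\sum_c\omega_c\,g_c(z)g_c(z'),$$
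where
$$\omega_c=\sigma\kappa_c^{K-1}\prod_{i=3}^Kf_c(Z_i),\qquad\sigma=s\,\pi_*\prod_{i=3}^K\nu(Z_i).$$
By (2), $\sigma\gtrsim1$ and
$$\sigma\kappa^{K-1}\le W^{-K-2}\cdot8\kappa^K(16/\gamma^2)^{K-2}\le W^{-2}.$$
Consequently,
$$0\le k\le1,\qquad\omega_*\gtrsim1,\qquad\omega_c\le W^{-2}\prod_{i=3}^Kf_c(Z_i).\tag{4}$$

Let $\delta=\|\hat k-k\|_{L^2(R\otimes R)}$. On $H\times H$, we have $|\hat k-k|\le2|\hat k^{1/2}-k^{1/2}|$, and removing the clipping from $\hat k$ can only increase the right side. Therefore
$$\delta^2\le4s\sum_{z\in H,\,z'}h(\Xi,z,z')+2R(G^{\mathsf c}).$$
Since $\sigma\le1$ and $P_*\le\nu$, we have $s\le1/(\pi_*\prod_{i=3}^KP_*(Z_i))$. By (3), $\mathbf 1_H(z)\le4W\pi_*\,q(z\mid Z_1)/q(z)$. Taking the expectation over $\Xi$ cancels the factors $P_*(Z_i)$ and leaves at most a multiple of item 4. With item 3, we obtain
$$\mathbb E[\delta^2\mathbf 1_{\mathcal E}]\lesssim\Delta_*.\tag{5}$$

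**Step 3: Effective dimension.** View $k$ as a positive semidefinite operator on $L^2(R)$ with eigenvalues $\mu_1\ge\mu_2\ge\cdots$, and put $\mathcal N=\sum_j\min(1,\mu_j/\lambda)$.

Let $J=\lambda^{-1/(K-1)}$ and $\beta_c=\mathbb E_{P_*}f_c$. At most $J$ contexts have $\beta_c>1/J$, and they contribute an operator of rank at most $J$. Bounding the remaining eigenvalues by the trace of the other terms gives
$$\mathcal N\le J+\lambda^{-1}\sum_{c:\,\beta_c\le1/J}\omega_c\|g_c\|^2.$$
The prefix $\Xi$ is independent of $(Z_1,Z_2)$, and $\mathbb E\prod_{i=3}^Kf_c(Z_i)=\beta_c^{K-2}$. Also $\sum_c\|g_c\|^2\le W^2$, a bound that uses only the part of $\mathcal E$ concerning $Z_1,Z_2$. By (4),
$$\mathbb E[\mathcal N\mathbf 1_{\mathcal E}]\le J+\lambda^{-1}J^{-(K-2)}=2J\le2N\lambda.\tag{6}$$
The last inequality is the assumption $\lambda\ge N^{-(K-1)/K}$.

**Step 4: Regression.** Condition on $Z_1,\dots,Z_K$ in $\mathcal E$. Function norms are taken in $L^2(R)$. Put
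$$\Sigma=\mathbb E_R[\phi\phi^\top],\qquad A=\Sigma+\lambda^2I,\qquad b=\mathbb E_R[w\phi],$$
and write $\|x\|_M^2=x^\top Mx$. Note that $\phi(z)$ has Euclidean norm at most one.

*Approximation.* Let $v=(k+\lambda)^{-1}w$. Since $\omega_*\,w\otimes w\preceq k+\lambda$, we have $\omega_*\langle w,v\rangle^2\le\langle w,v\rangle$. Hence
$$\lambda\|v\|^2\le\langle w,v\rangle\le1/\omega_*\lesssim1.$$
Set $\theta=n^{-1/2}(v(Y_j))_{j\le n}$ and $w^\circ=\theta^\top\phi$. Then $\mathbb E\|\theta\|^2=\|v\|^2$ and $\mathbb E\|w^\circ-\hat kv\|^2\le\|v\|^2/n$. Moreover, $w-kv=\lambda v$ and $\|(\hat k-k)v\|\le\delta\|v\|$. As $n\ge\lambda^{-2}$,
$$\mathbb E\big[\|w-w^\circ\|+\lambda\|\theta\|\big]\lesssim\sqrt\lambda+\delta/\sqrt\lambda.\tag{7}$$

*Sampling error.* Let $k_0$ be the part of $k$ with eigenvalues above $\lambda$, and let $r_0$ be its rank. The vectors $\phi_0(z)=n^{-1/2}(k_0(z,Y_j))_j$ lie in a subspace of dimension at most $r_0$. So the eigenvalues of $\Sigma$ after the first $r_0$ sum to at most $\mathbb E_R\|\phi-\phi_0\|^2$. The mean of this quantity over the $Y_j$ is at most $2\delta^2+2\sum_{\mu_j\le\lambda}\mu_j^2$. Thus
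$$\mathbb E\operatorname{tr}(A^{-1}\Sigma)\le2\mathcal N+2\delta^2/\lambda^2.\tag{8}$$
Split $\hat b=\hat b_1+\hat b_2$ according to whether $Z_i\in H$. Since $\phi$ vanishes outside $B$ and $w\le W$, conditionally on the $Y_j$,
$$\mathbb E\|\hat b_1-b\|_{A^{-1}}^2\le\frac{2W\operatorname{tr}(A^{-1}\Sigma)}{N},\qquad\mathbb E\|\hat b_2\|_{A^{-1}}\le\frac{P_*(G^{\mathsf c})}{\lambda}.\tag{9}$$

*Combining the bounds.* We have $\mathbb E\|\hat\Sigma-\Sigma\|_F^2\le1/n$. Hence $\|\hat\Sigma-\Sigma\|\le\lambda^2/2$ except with probability $4\lambda$. On this event, $\hat A=\hat\Sigma+\lambda^2I\succeq A/2$. The identity
$$\hat A^{-1}\hat b-\theta=\hat A^{-1}\big[(\hat b-b)+\mathbb E_R[(w-w^\circ)\phi]+(\Sigma-\hat\Sigma-\lambda^2I)\theta\big]$$
then gives
$$\|\hat w-w^\circ\|\le\|\hat A^{-1}\hat b-\theta\|_A\le2\|\hat b-b\|_{A^{-1}}+2\|w-w^\circ\|+3\lambda\|\theta\|.$$
Apply (7)–(9), using $N\lambda\ge1$ and, for $\hat b_2$, the inequality $\min(1,x)\le\sqrt x$. This yields
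$$\mathbb E\min(1,\|\hat w-w\|)\lesssim\sqrt\lambda+\frac{\delta}{\sqrt\lambda}+\sqrt{\frac{\mathcal N}{N}}+\sqrt{\frac{P_*(G^{\mathsf c})}{\lambda}}.\tag{10}$$

**Step 5: Generation.** Let $\bar w$ be $\hat w$ clipped to $[0,W]$, and let $\tilde P=\bar wR$. Then
$$\zeta:=\|\tilde P-P_*\|_1\le\|\hat w-w\|+P_*(H^{\mathsf c}).$$
Write $\tilde P(x)$ and $R(x)$ for the masses of the chains with task $x$. An accepted chain has law $\tilde P(\cdot\mid x)$, and the triangle inequality gives
$$\sum_{x:\,\tilde P(x)>0}P_*(x)\operatorname{TV}\big(\tilde P(\cdot\mid x),P_*(\cdot\mid x)\big)\le\zeta.$$
Each trial succeeds with probability $\tilde P(x)/(WR(x))$. Averaged over tasks, the probability that no chain is accepted is therefore at most
$$\zeta+\sum_{x:\,\tilde P(x)>0}\tilde P(x)\,e^{-n\tilde P(x)/(WR(x))}\le\zeta+W/n.$$
So the conditional error is at most $\min(1,2\zeta+W/n)$. Averaging over the decoder's internal randomness cannot increase total variation.

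Now take expectations and use (3), (5), (6), (10) and Step 1. Terms linear in $\Delta_*$ are absorbed, because the claim is trivial when $\Delta_*>1$. We obtain
$$\operatorname{err}(c^*)\lesssim\sqrt\lambda+\sqrt{\Delta_*/\lambda}+\tau.$$
The two consequences follow from the choice of $\lambda$ and from $\sum_c\pi_c\sqrt{\Delta_c}\le\sqrt\Delta$. ∎

## B. Proof of Theorem 4.1

We use chains $(i,\pm)$, where $i\in[d]$ is the task and $\pm$ is its solution. One further chain $\bot$ has a task of its own. For $v\in\{\pm1\}^d$ and $0<a\le1/2$, put
$$P_v(i,\pm)=\frac{1\pm av_i}{2d}.$$
The first lemma is Assouad's argument (see Tsybakov, 2009).

**Lemma B.1.** *Suppose that for each $v$ there is a language whose target context has law $P_v$, and that the decoder receives the same model in all these languages. If $d\ge8Na^2$, its error is at least $a/4$ for some $v$.*

*Proof.* The error is at least $d^{-1}\sum_i\mathbb E\,|Q(+\mid i,Z_{1:N})-(1+av_i)/2|$. If $v$ and $v'$ differ only at $i$, then $\sum(\sqrt{P_v}-\sqrt{P_{v'}})^2\le2a^2/d$. The laws of the examples are therefore within total variation $\sqrt{2Na^2/d}\le1/2$. The two target values at $i$ differ by $a$, so the two expected errors at $i$ sum to at least $a/2$. Average over $v$ and $i$. ∎

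**Step 1: Reduction to a symmetry.** Introduce variables $t_{i,\pm}$, and let $T_i=t_{i,+}+t_{i,-}$ and $U_i=t_{i,+}-t_{i,-}$. A linear form
$$x=\sum_i(g_iT_i+\xi_iU_i),\qquad|\xi_i|\le g_i\le1,$$
represents the context that gives mass $(g_i\pm\xi_i)/(2d)$ to $(i,\pm)$ and the remaining mass to $\bot$. The target is $x_*=\sum_i(T_i+aU_i)$.

All power series below are truncated at total degree $K$. We seek a finite multiset $X$ of further contexts such that

- **(a)** $\sum_{x\in X}g_i(x)\le\epsilon/4$ for every $i$;
- **(b)** $F=e^{x_*}+\sum_{x\in X}e^x$ is even in every $U_i$.

Give all these contexts equal prior. By (a), every chain of the target has posterior at least $(1-a)/(1-a+\epsilon/2)\ge1-\epsilon$.

The coefficients of $F$ record all power sums of degree at most $K$ of the vectors $(P_c(i,\pm))_{i,\pm}$. These determine the $K$-chain law, because $P_c(\bot)$ is an affine function of that vector. Swapping the two solutions of task $i$ in every context replaces $U_i$ by $-U_i$. By (b), such swaps produce $2^d$ languages with the same $K$-chain law and with targets $P_v$. Lemma B.1 then applies.

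**Step 2: Cancelling one monomial.** Consider auxiliary variables $S_j,V_j,V'_j$ for $j\le K$. Call a monomial *even* if every $S_j$ has an even exponent, and *odd* otherwise.

**Lemma B.2.** *There are $n_0$ and $\delta_0\in(0,1]$, depending only on $K$, with the following property. For every odd monomial $\mathfrak m$ of degree at most $K$ and every $|\theta|\le\delta_0$, there are $n_0$ linear forms*
$$\sum_j(\xi_jS_j+g_jV_j+h_jV'_j),\qquad|\xi_j|<g_j<1,\quad0<h_j<1,$$
*whose exponentials sum to $\theta\mathfrak m$ plus a combination of even monomials. Every coefficient of this sum has absolute value at most $n_0$.*

*Proof.* The allowed coefficient vectors form an open set $\Omega\subset\mathbb R^{3K}$, invariant under sign changes of the $\xi_j$. Let $\Psi(\omega)$ list all monomials of degrees $1,\dots,K$ in $\omega\in\Omega$.

The partial derivatives of $\Psi$ at points of $\Omega$ span its target space, since a polynomial whose gradient vanishes on an open set is constant. Choose finitely many points at which they span, and include all sign changes of these points. Let $n_0$ be the resulting number of points.

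At this configuration all odd power sums vanish, and $(\omega_1,\dots,\omega_{n_0})\mapsto\sum_i\Psi(\omega_i)$ has a surjective derivative. Its image therefore contains a ball around its value. This lets us prescribe one small odd coefficient and keep the other odd coefficients at zero. The coefficient bound holds because every coordinate has absolute value below one. ∎

**Step 3: A tree and its coefficient bounds.** Fix a depth $L$. Let $d=D^L$, and identify the tasks with the leaves of a $D$-ary tree. Below, $C$ denotes constants depending only on $K$ and $L$. The level of a node $B$ is written $|B|$, with the root at level zero.

For each node, $T_B$ and $U_B$ stand for the sums of $T_i$ and $U_i$ over its leaves. We treat all the $T_B$ as independent formal variables until the end.

A *level-$\ell$ monomial* $\mu$ is a product of $r\ge1$ factors $U_B$ with $|B|=\ell$ and $e\ge0$ factors $T_B$ with $|B|\le\ell$, where $r+e\le K$. Its *type* is $\sigma=(r,e)$. It is *even* if every $U_B$ has an even exponent, and *odd* otherwise. Monomials without a $U$ factor never affect (b), so we ignore them.

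The *tree of $\mu$* is the union of the paths from the root to its nodes. Write $|\mu|\le KL$ for its number of edges. We use the following counting fact.

> **(∗)** Given a subtree containing the root, at most $CD^k$ level-$\ell$ monomials have a tree that contains it and has exactly $k$ further edges.

Indeed, each further edge can be attached in at most $(KL+1)D$ ways, and each resulting tree supports at most $C$ monomials.

Put $\Gamma=D^{K^2}$ and $\Lambda=K^2+2K+2$. For each type $\sigma=(r,e)$, define a multiplicity and two scales:
$$M_\sigma=\Gamma^{K^2-r^2-e^2},\qquad\alpha_\sigma=\Gamma^{2r-2\Lambda},\qquad\beta_\sigma=\Gamma^{2e-\Lambda}.$$
Then $M_\sigma$ is a positive integer and $\alpha_\sigma\le\beta_\sigma/\Gamma$. For any type $\sigma'=(r',e')$,
$$M_\sigma\,\alpha_\sigma^{r'}\beta_\sigma^{e'}=\Gamma^{-\|\sigma-\sigma'\|_2^2}\,M_{\sigma'}\,\alpha_{\sigma'}^{r'}\beta_{\sigma'}^{e'}.\tag{11}$$
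This identity will ensure that a correction of one type has little effect on other types.

With a constant $C_1\ge4$ to be chosen, set
$$\zeta_\ell=D^L\big(C_1D^{(K+1)/2}\big)^{\ell-L}\le D^\ell\qquad(0\le\ell\le L).$$
For a level-$\ell$ monomial $\mu$ of type $\sigma=(r,e)$, define
$$u(\mu)=\alpha_\sigma\zeta_\ell D^{-|\mu|},\qquad t_B(\mu)=\beta_\sigma D^{|B|-|\mu|},\qquad E(\mu)=M_\sigma\,u(\mu)^r\prod t_B(\mu).$$
The product runs over the $e$ factors $T_B$ of $\mu$, with multiplicity.

Let $F_\ell$ be the sum of the exponentials of all contexts present at stage $\ell$. We maintain the invariant
$$|\text{coefficient of }\mu\text{ in }F_\ell|\le E(\mu)\quad\text{for every level-$\ell$ monomial }\mu.\tag{12}$$
At stage zero only the target is present, so $F_0=\exp(T_{\rm root}+aU_{\rm root})$. Its coefficients of type $(r,e)$ are at most $a^r$, while $E(\mu)\ge(\Gamma^{-2\Lambda}\zeta_0)^r\Gamma^{-K\Lambda}$. Hence (12) holds with
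$$a=\zeta_0\Gamma^{-(K+2)\Lambda}=C_1^{-L}d^{-s_L},\qquad s_L=\frac{K-1}2+\frac{K^2(K+2)\Lambda}{L}.\tag{13}$$

**Step 4: From level $\ell$ to level $\ell+1$.** In $F_\ell$, replace each $U_B$ by the sum of the $U_b$ over its children. A monomial $\mu$ expands into *child monomials* $\mu'$. Each child has a unique parent and has coefficient at most $K!\,E(\mu)$ in absolute value.

Put $A=K!/\delta_0$. For each odd child $\mu'$ of a monomial $\mu$ of type $\sigma=(r,e)$, apply Lemma B.2 with the substitutions
$$S_j=A\,u(\mu)\,U_{b_j},\qquad V_j=A\,u(\mu)\,T_{b_j},\qquad V'_j=t_{B_j}(\mu)\,T_{B_j}.$$
Here the $b_j$ are the distinct $U$-nodes of $\mu'$, the $B_j$ are its distinct $T$-nodes, and unused variables are set to zero. Add $M_\sigma$ copies of the resulting $n_0$ contexts. We call this a *correction*.

The odd part of the correction is $\theta A^rE(\mu)\,\mu'$. Since $r\ge1$, some $|\theta|\le\delta_0$ cancels the coefficient of $\mu'$. After all corrections, $F_{\ell+1}$ has no odd monomial.

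We now verify (12). Let $\chi$ be an even level-$(\ell+1)$ monomial of type $\sigma'=(r',e')$ and degree $n'=r'+e'$. Suppose it involves $j$ distinct nodes of level $\ell+1$, and that $f$ of its $T$-factors have level $\ell+1$.

A correction for a child $\mu'$ of $\mu$ can contribute to $\chi$ only under two conditions. First, those $j$ nodes must be $U$-nodes of $\mu'$. Second, the tree of $\mu$ must contain the tree of $\chi$ cut at level $\ell$. If it has $k$ further edges, then $|\chi|-|\mu|=j-k$.

We have $u(\mu)\le\Gamma^{-1}\beta_\sigma D^{\ell+1-|\mu|}$. By this inequality and (11), the correction contributes at most
$$n_0A^K\,\Gamma^{-f-\|\sigma-\sigma'\|_2^2}\Big(\frac{\zeta_\ell}{\zeta_{\ell+1}}\Big)^{r'}D^{n'(j-k)}\,E(\chi).$$
By (∗), there are at most $CD^k$ choices of $\mu$. Each has at most $(KD)^{r-j}$ children containing the $j$ prescribed nodes. Summing over $k\le KL$, all corrections of type $\sigma$ together contribute at most
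$$C\,\Gamma^{-f-\|\sigma-\sigma'\|_2^2}\big(C_1D^{(K+1)/2}\big)^{-r'}D^{\,r+(n'-1)j}\,E(\chi).\tag{14}$$
There are two cases.

- If $f=0$ and $\sigma=\sigma'$, then $j\le r'/2$ because $\chi$ is even. Hence $r+(n'-1)j\le r'(K+1)/2$.
- Otherwise, the power of $\Gamma$ is at most $D^{-K^2}$, while $r+(n'-1)j\le K^2$.

In both cases, (14) is at most $(C/C_1)E(\chi)$.

If $f=0$, then $\chi$ also inherits a coefficient from its own parent $\mu$. Since $n'j\le Kr'/2$, this coefficient is at most
$$K!\,E(\mu)=K!\,(\zeta_\ell/\zeta_{\ell+1})^{r'}D^{n'j}E(\chi)\le(K!/C_1)\,E(\chi).$$
There are at most $K^2$ types, and none of the constants $C$ depends on $C_1$ or $D$. Choosing $C_1=C_1(K,L)$ large enough proves (12) at level $\ell+1$.

After stage $L$, substitute for each $T_B$ its sum over leaves. This preserves evenness in the $U_i$, so (b) holds.

**Step 5: The ambiguity bound.** Every added form satisfies $|\xi_i|\le g_i$, by the constraints in Lemma B.2.

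Fix a node $B$. In a correction for a child of $\mu$, the variable $T_B$ can occur in two ways.

- $B$ is a $T$-node of $\mu$. The coefficient is then at most $\beta_\sigma D^{|B|-|\mu|}$.
- The parent of $B$ is a $U$-node of $\mu$. The coefficient is then at most $A\beta_\sigma D^{|B|-1-|\mu|}$.

In either case the coefficient is at most $A\beta_\sigma D^{-k}$, where $k$ counts the edges of the tree of $\mu$ outside the path to $B$ or to its parent, respectively. By (∗), at most $CD^k$ monomials $\mu$ have this value of $k$. Each has at most $D^K$ children, and each correction adds $n_0M_\sigma$ contexts.

Summing over all stages and over the $L+1$ nodes on the path to a leaf $i$ gives
$$\sum_{x\in X}g_i(x)\le CD^K\max_\sigma M_\sigma\beta_\sigma\le CD^K\Gamma^{-2}.$$
This is at most $\epsilon/4$ once $D\ge D_0(K,L,\epsilon)$. Thus (a) holds, and in particular every added form is a valid context.

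**Step 6: The rate.** Take the smallest $D\ge D_0$ for which $d=D^L$ satisfies $d^{2s_L+1}\ge N$. By (13) and $C_1\ge4$, we have $a\le1/4$ and $8Na^2\le d$. Lemma B.1 gives
$$\mathcal R_K(N,\epsilon)\ge a/4\ge c_0\,N^{-s_L/(2s_L+1)},$$
where $c_0>0$ depends only on $K$, $L$ and $\epsilon$. As $L\to\infty$, $s_L/(2s_L+1)$ tends to $(K-1)/(2K)$. Choosing $L$ in terms of $\eta$ completes the proof. ∎

## C. Proofs of Propositions 4.2 and 4.3(2)

*Proof of Proposition 4.2.* Put $g_0=\xi_0=1$ and $g_\ell=\ell\epsilon/(4K^2)$ for $1\le\ell\le K$. By invertibility of the Vandermonde matrix, choose $\xi_1,\dots,\xi_K$ such that
$$\sum_{\ell=0}^K\xi_\ell\,g_\ell^{\,j}=0\qquad(0\le j\le K-1).\tag{15}$$
Let context $\ell$ give mass $(g_\ell\pm a\xi_\ell v_i)/(2d)$ to $(i,\pm)$ and mass $1-g_\ell$ to $\bot$. For $a\le a_0(K,\epsilon)$, these are probability laws. Context zero has law $P_v$ and satisfies Condition 3.2 with $\tau=0$, as in Step 1 of Appendix B.

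Let $p$ be the $K$-chain law at $a=0$, which does not depend on $v$. Consider a document with $j$ chains other than $\bot$. Its probability under $q$ is $(2d)^{-j}$ times a polynomial in $a$ whose coefficients are bounded in terms of $K$ and $\epsilon$. For $j=0$ this polynomial is constant. For $j\ge1$, its linear coefficient is a multiple of
$$\sum_\ell\xi_\ell\,g_\ell^{\,j-1}(1-g_\ell)^{K-j},$$
which vanishes by (15).

Hence $|q-p|\le Ca^2(2d)^{-j}$, while $p\ge C^{-1}(2d)^{-j}$. There are $\binom Kj(2d)^j$ such documents, so
$$\mathrm{KL}(q\,\|\,p)\le\chi^2(q\,\|\,p)\le C'a^4,$$
where $C$ and $C'$ depend only on $K$ and $\epsilon$. Take $a$ to be a small constant multiple of $\Delta^{1/4}$, choose $d\ge8Na^2$, and apply Lemma B.1. ∎

*Proof of Proposition 4.3(2).* For a tuple $\mathbf z$ of chains, let $\hat P_{\mathbf z}$ be its empirical distribution. The polarisation identity
$$K!\,\operatorname{Sym}(y_1\otimes\dots\otimes y_K)=\sum_{I\subseteq[K]}(-1)^{K-|I|}\Big(\sum_{i\in I}y_i\Big)^{\otimes K},$$
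applied to point masses at independent draws from a law $P$, gives
$$P^{\otimes K}=\sum_{j=1}^Kb_j\,\mathbb E_{\mathbf z\sim P^{\otimes j}}\big[\hat P_{\mathbf z}^{\otimes K}\big],\qquad b_j=(-1)^{K-j}\binom Kj\frac{j^K}{K!}.\tag{16}$$

Let $P_0$ be uniform on the $2d$ chains $(i,\pm)$, and put $\rho=\epsilon/(4K)$. Give the target $P_v$ weight one. For each tuple $\mathbf z$ of $j\in\{1,\dots,K\}$ such chains, add the context $\hat P_{\mathbf z}$ with weight
$$\rho P_0^{\otimes j}(\mathbf z)-b_j\big(P_v^{\otimes j}-P_0^{\otimes j}\big)(\mathbf z).$$
For a small enough $a=a(K,\epsilon)>0$, this weight lies between $\rho/2$ and $2\rho$ times $P_0^{\otimes j}(\mathbf z)$, for every $d$. The total weight is $1+K\rho$, and we normalise by it.

By (16), the $K$-chain law is proportional to
$$P_0^{\otimes K}+\rho\sum_{j=1}^K\mathbb E_{\mathbf z\sim P_0^{\otimes j}}\big[\hat P_{\mathbf z}^{\otimes K}\big],$$
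which does not depend on $v$. At any chain $z$, the added contexts have total weighted mass at most $2K\rho P_0(z)\le\epsilon P_v(z)$. The target therefore has ambiguity at most $\epsilon$. For every $N$, Lemma B.1 with $d\ge8Na^2$ gives error at least $a/4$. ∎
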